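# A Short Proof of Consistency for Functional Individualized Treatment Regimes with Imaging Features

Claude

*Autonomous unpublished manuscript*

*Abstract:* Medical images can inform the choice of treatment once they are reduced to a manageable number of features. Li and Kosorok (2023) construct such features from spline-based principal components and prove strong consistency of both the components and the resulting treatment regime. We give short, self-contained proofs of their two theorems under the same assumptions. All four assertions about the components follow from one summation by parts. Consistency of the regime needs no convergence of eigenfunctions, because the retained directions carry enough variance to keep the least squares problem stable. The argument allows tied eigenvalues for the treatment-by-image interaction and data-dependent numbers of components.

*Key words and phrases:* Functional data; Precision medicine; Principal component regression; Strong consistency; Treatment regime.

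## 1. Introduction

In precision medicine, an individualized treatment regime (ITR) assigns treatment on the basis of what is known about a patient. A common way to estimate one is to regress the outcome on covariates and treatment, and to recommend the treatment with the larger fitted mean. The value lost by this rule is controlled by the prediction error of the regression (Qian and Murphy, 2011).

When the covariates include an image, the regression is infinite-dimensional. Li and Kosorok (2023), hereafter LK, reduce it by computing functional principal component (FPC) bases inside a spline space, one for the image and another for its interaction with treatment. Their first theorem shows that the bases converge, and their second shows that the fitted regression and regime are consistent. The proofs use five auxiliary theorems and six lemmas. They establish two Glivenko–Cantelli properties, recover the eigenfunctions by induction, compare estimated scores with population scores, bound the estimator, and pass to subsequences.

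In this work, we prove both theorems from four short lemmas. There are two main simplifications. First, a single inequality controls all eigenvalues and all leading spectral projections at once, so no induction is needed. Second, we never compare the estimated regression space with its population counterpart. Every unit vector in the estimated space carries a definite amount of variance, and identifiability turns this into a lower bound on the design. The normal equations then bound the error directly, with the number of components already growing.

Several earlier studies are close to ours. The classical route to FPC consistency combines a law of large numbers for the covariance operator with separate perturbation results for eigenvalues and eigenvectors (Dauxois, Pousse and Romain, 1982; Bosq, 2000). Cardot, Ferraty and Sarda (1999) apply it to regression under conditions on the eigenvalue gaps. Li, Hoch and Kosorok (2025) study the projected covariance operator used below. Their Theorems 7 and 9 give its consistency, and that of a fixed number of eigenpairs, when the mean squared projection error is $o(n^{-1})$.

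That prediction can dispense with eigenvalue gaps is known from Hörmann and Kidziński (2015), who obtain convergence in probability under fourth moments, and from Wahl (2018). In those papers one basis diagonalizes the whole empirical design. Here the design mixes scalar covariates with two separately estimated bases and is not diagonal. Lemma B.1 handles this difference. The other classical devices we use are credited, and proved, where they appear.

Sections 2 and 3 recall the bases and the estimator. Section 4 states the theorems and outlines their proofs, and Section 5 discusses their scope. The complete proofs are in the supplemental materials that follow.

## 2. Bases for imaging features

The data are $n$ independent copies of $(\mathbf X,Z,A,Y)$. The vector $\mathbf X\in\mathbb R^q$ includes an intercept, $Z$ is the image, $A\in\{0,1\}$ is the treatment, and $Y$ is the outcome. We write $\mathbb P_n$ for the sample average, and $P$ for expectation over a new observation with the sample held fixed.

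Let $\mu$ be a finite Borel measure on $\mathcal V\subset\mathbb R^m$, and let $\mathcal H_0=L_2(\mathcal V,\mu)$, a separable Hilbert space. For a vector $u$, let $u\otimes u$ be the operator $f\mapsto\langle u,f\rangle u$. The Hilbert–Schmidt operators again form a separable Hilbert space, with $\|\cdot\|_{\rm op}\le\|\cdot\|_{\rm HS}$ and
$$
\langle u\otimes u,v\otimes v\rangle_{\rm HS}=\langle u,v\rangle^2,\qquad 
\|u\otimes u-v\otimes v\|_{\rm HS}\le(\|u\|+\|v\|)\|u-v\|. \tag{2.1}
$$

### 2.1. The spline-based FPC basis

Let $\mathcal S\subset\mathcal H_0$ be the spline space, of finite dimension $N=N(n)$, and let $G_N$ be the orthogonal projection onto it. The assumptions are those of LK, with their numbering.

- **(A1)** (*Space*) $Z$ is a random element of $\mathcal H_0$.
- **(A2)** (*Covariance*) $\mathrm E\|Z\|^2<\infty$, and the covariance operator of $Z$ is $C=\sum_{k\ge1}\lambda_k\phi_k\otimes\phi_k$, with $\{\phi_k\}$ orthonormal and $\lambda_1>\lambda_2>\cdots\ge0$.
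- **(A3)** (*Eigenvalues*) $\sum_k\lambda_k<\infty$.
- **(A4)** (*Spline approximation*) $G_Ng\to g$ as $n\to\infty$ for each $g$ in the closed span $\mathcal H_1$ of $\{\phi_k\}$.

Put $\bar Z_n=\mathbb P_nZ$ and $C_n=\mathbb P_n(Z\otimes Z)-\bar Z_n\otimes\bar Z_n$. For $k=1,2,\ldots$, let $\widehat\phi_{nk}$ maximize $\langle C_nf,f\rangle$ over those $f\in\mathcal S$ with $\|f\|\le1$ that are orthogonal to $\widehat\phi_{n1},\ldots,\widehat\phi_{n,k-1}$. Let $\widehat\lambda_{nk}$ be the maximum. This is the usual variational diagonalization of a quadratic form on the finite-dimensional space $\mathcal S$, so
$$
T_n:=G_NC_nG_N=\sum_{k\ge1}\widehat\lambda_{nk}\,\widehat\phi_{nk}\otimes\widehat\phi_{nk}. \tag{2.2}
$$
The weights are nonincreasing and eventually zero, and the vectors with positive weight are orthonormal. Let $\widehat\Pi_{nk}$ and $\Pi_k$ be the orthogonal projections onto the spans of $\widehat\phi_{n1},\ldots,\widehat\phi_{nk}$ and of $\phi_1,\ldots,\phi_k$, respectively. Both are zero for $k=0$.

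For computation, LK take a basis $\mathbf B=(B_1,\ldots,B_N)^\top$ of $\mathcal S$ with Gram matrix $\mathbf H$, and form
$$
\mathbf M_n=\mathbf H^{-1/2}\big(\langle C_nB_j,B_{j'}\rangle\big)_{j,j'}\mathbf H^{-1/2}.
$$
They set $\widehat\phi^{\mathcal S}_{nk}=\widehat{\boldsymbol\varphi}_{nk}^\top\mathbf H^{-1/2}\mathbf B$, where $\widehat{\boldsymbol\varphi}_{nk}$ is a unit eigenvector for the $k$th largest eigenvalue of $\mathbf M_n$.

**Remark 1.** The entries of $\mathbf H^{-1/2}\mathbf B$ form an orthonormal basis of $\mathcal S$, in which $T_n|_{\mathcal S}$ has matrix $\mathbf M_n$. Thus $\widehat\phi^{\mathcal S}_{nk}$ is a unit eigenvector of $T_n$ with eigenvalue $\widehat\lambda_{nk}$.

## 3. Functional learning of optimal ITRs

Let $Y^*(a)$ be the potential outcome under treatment $a$. A regime $\pi$ maps $(\mathbf X,Z)$ to $\{0,1\}$ and has value $V(\pi)=\mathrm EY^*\{\pi(\mathbf X,Z)\}$. A regime of largest value is denoted by $\pi^{\rm opt}$.

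- **(A5)** (*Consistency*) $Y=Y^*(A)$.
- **(A6)** (*Positivity*) For some $c>0$, $\Pr(A=a\mid\mathbf X,Z)\ge c$ almost surely, for $a=0,1$.
- **(A7)** (*Ignorability*) $\{Y^*(0),Y^*(1)\}$ is independent of $A$ given $(\mathbf X,Z)$.

Regard $\mathbf W=(\mathbf X,A\mathbf X,Z,AZ)$ and the parameter $\theta=(\alpha_1,\alpha_2,\beta_1,\beta_2)$ as elements of the Hilbert space $\Theta=\mathbb R^q\oplus\mathbb R^q\oplus\mathcal H_0\oplus\mathcal H_0$. Write $\theta(\mathbf W)=\langle\theta,\mathbf W\rangle$. The model is
$$
Y=\theta_0(\mathbf W)+\varepsilon,\qquad \mathrm E(\varepsilon\mid\mathbf X,Z,A)=0,\qquad \mathrm E\varepsilon^2<\infty. \tag{3.1}
$$

- **(A8)** (*Identifiability*) If $\theta\in\Theta$ and $\theta(\mathbf W)=0$ almost surely, then $\theta=0$.
- **(A9)** (*Covariates*) $\mathrm E\|\mathbf X\|^2<\infty$, and $\mathrm E\mathbf X\mathbf X^\top$ is nonsingular.
- **(A10)** (*Coefficients*) $\theta_0=(\alpha_{01},\alpha_{02},\beta_{01},\beta_{02})\in\Theta$.

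Apply the construction of Section 2.1 to $Z^{(1)}=Z$ and to $Z^{(2)}=AZ$, and mark the resulting objects with a superscript $(\ell)$, $\ell=1,2$. The eigenvalues $\lambda^{(2)}_1\ge\lambda^{(2)}_2\ge\cdots$ of the covariance operator $C^{(2)}$ are summable because $\mathrm E\|AZ\|^2<\infty$. They need not be distinct.

Given basis numbers $K_{1n}$ and $K_{2n}$, define
$$
\widehat\Theta_n=\big\{\theta\in\Theta:\ \beta_\ell\in\operatorname{span}(\widehat\phi^{(\ell)}_{nk}:k\le K_{\ell n}),\ \ell=1,2\big\}.
$$
The estimator and the estimated regime are
$$
\widehat\theta_n=(\widehat\alpha_1,\widehat\alpha_2,\widehat\beta_1,\widehat\beta_2)\in\operatorname*{arg\,min}_{\theta\in\widehat\Theta_n}\mathbb P_n\{Y-\theta(\mathbf W)\}^2,
\qquad
\widehat\pi=1\{\widehat\alpha_2^\top\mathbf X+\langle\widehat\beta_2,Z\rangle>0\}. \tag{3.2}
$$

## 4. Theoretical results

Theorems 1 and 2 below contain the two theorems of LK with the same numbers.

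### 4.1. Results for the FPC basis

**Theorem 1.** *Under (A1)–(A4), there is a nonrandom sequence $K_n\to\infty$ such that, almost surely:*

*(i) $\max_{k\le K_n}\|S_{nk}\widehat\phi_{nk}-\phi_k\|\to0$ for suitable signs $S_{nk}\in\{-1,1\}$.*

*(ii) $\|\widehat\Pi_{nK_n}-\Pi_{K_n}\|_{\rm HS}\to0$. In particular, $\|\widehat\Pi_{nK_n}g_n-\Pi_{K_n}g_n\|\to0$ for every bounded sequence $g_n$ in $\mathcal H_0$, and likewise for the complementary projections.*

*(iii) For all large $n$, $\widehat\phi^{\mathcal S}_{nk}=\pm\widehat\phi_{nk}$ for every $k\le K_n$.*

*(iv) $\sum_{k\ge1}(\widehat\lambda_{nk}-\lambda_k)^2\to0$. In particular, $\max_{k\ge1}|\widehat\lambda_{nk}-\lambda_k|\to0$.*

*Outline of the proof.* The strong law and (A4) give $\|T_n-C\|_{\rm HS}\to0$. Writing each operator as a nonnegative combination of its nested spectral projections shows that this distance controls the errors in both the eigenvalues and the projections. Differences of consecutive projections recover the eigenfunctions. The full proof is in Section A.

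### 4.2. Results for the estimated treatment regime

**Theorem 2.** *Under model (3.1) and (A1)–(A10), there is a nonrandom sequence $\bar K_n\to\infty$ for which the following holds almost surely. For all basis numbers $K_{1n},K_{2n}\le\bar K_n$ that tend to infinity, possibly depending on the data, the minimizer $\widehat\theta_n$ is unique for large $n$, and*

*(i) $P\{\widehat\theta_n(\mathbf W)-\theta_0(\mathbf W)\}^2\to0$;*

*(ii) $V(\pi^{\rm opt})-V(\widehat\pi)\to0$.*

*Outline of the proof.* The retained eigenvalues are large enough that the design dominates the sampling error on $\widehat\Theta_n$. The discarded eigenvalues are small, so $\widehat\Theta_n$ nearly contains $\theta_0$. The normal equations combine these facts to give (i), and positivity gives (ii). The full proof is in Section B.

**Remark 2.** In LK, (A1)–(A4) are standing assumptions, used in the proofs although not all repeated in the statements. Their proof of Theorem 2 also lets the basis numbers diverge sufficiently slowly, which the cap $\bar K_n$ makes precise. Some such condition is needed. Fixed basis numbers generally leave a truncation bias. At the other extreme, if $\dim\widehat\Theta_n>n$, the set of minimizers in (3.2) contains a line, along which the error in (i) is unbounded by (A8).

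## 5. Discussion

The only properties of splines used here are finite dimension and (A4). The proofs therefore apply to images of any dimension and to other approximating spaces. Distinct eigenvalues matter only in Theorem 1(i)–(iii), and none of those assertions enters the proof of Theorem 2.

As in the theorems of LK, the images are treated as fully observed, and the permitted growth of the basis numbers depends on the unknown distribution. Condition (B.3) below displays this dependence. Any data-driven selection rule is covered if its output diverges and is capped at $\bar K_n$.

---

# Supplemental Materials

## A. Proof of the basis properties

The first lemma supplies all the probabilistic limit theory we need. Part (a) is the Hilbert space case of the strong law of Mourier (1953), and part (b) is a standard Egorov-type argument.

**Lemma A.1.** *(a) If $\xi,\xi_1,\xi_2,\ldots$ are iid in a separable Hilbert space and $\mathrm E\|\xi\|<\infty$, then $\|\mathbb P_n\xi-\mathrm E\xi\|\to0$ almost surely.*

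*(b) If nonnegative random variables $\eta_n$ tend to zero almost surely, there are constants $0<\delta_n\to0$ such that, almost surely, $\eta_n\le\delta_n$ for all large $n$.*

*Proof.* (a) We may assume $\mathrm E\xi=0$. Let $F_j$ project onto the first $j$ vectors of an orthonormal basis. By the scalar strong law,
$$
\|\mathbb P_n\xi\|\le\|\mathbb P_nF_j\xi\|+\mathbb P_n\|\xi-F_j\xi\|\longrightarrow\mathrm E\|\xi-F_j\xi\|\quad\text{almost surely}.
$$
The limit tends to zero as $j\to\infty$, by dominated convergence.

(b) Choose $n_1<n_2<\cdots$ with $\Pr(\sup_{n\ge n_j}\eta_n>1/j)\le2^{-j}$. Set $\delta_n=1/j$ for $n_j\le n<n_{j+1}$, and $\delta_n=1$ for $n<n_1$. The Borel–Cantelli lemma gives the claim. ∎

**Lemma A.2.** *Under (A1)–(A4), even with ties allowed among the $\lambda_k$, we have $\|T_n-C\|_{\rm HS}\to0$ almost surely.*

*Proof.* Apply Lemma A.1(a) to $Z$ and to $Z\otimes Z$, whose norm is $\|Z\|^2$. This gives $\|C_n-C\|_{\rm HS}\to0$. Since $T_n-C=G_N(C_n-C)G_N+(G_NCG_N-C)$, (2.1) yields
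$$
\|T_n-C\|_{\rm HS}\le\|C_n-C\|_{\rm HS}+2\sum_k\lambda_k\|G_N\phi_k-\phi_k\|.
$$
The sum tends to zero by (A3), (A4) and dominated convergence. ∎

The next lemma is deterministic. Without its second sum it is the inequality of Hoffman and Wielandt (1953), and the second sum gives a bound of the type of Davis and Kahan (1970). The argument is the known summation-by-parts proof of the trace inequality of von Neumann (1937); see Grigorieff (1991). We simply keep the diagonal terms that this proof discards.

**Lemma A.3.** *Let $C=\sum_k\lambda_k\phi_k\otimes\phi_k$ and $T=\sum_k\widehat\lambda_k\widehat\phi_k\otimes\widehat\phi_k$. In each sum, suppose that the weights are nonnegative, nonincreasing and summable, and that the vectors with positive weight are orthonormal. Let $\Pi_k$ and $\widehat\Pi_k$ project onto the spans of the first $k$ vectors. Put $d_k=\lambda_k-\lambda_{k+1}$ and $\widehat d_k=\widehat\lambda_k-\widehat\lambda_{k+1}$. Then*
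$$
\sum_k(\widehat\lambda_k-\lambda_k)^2+\sum_k\widehat d_kd_k\|\widehat\Pi_k-\Pi_k\|_{\rm HS}^2\le\|T-C\|_{\rm HS}^2. \tag{A.1}
$$

*Proof.* Since $\lambda_i=\sum_{k\ge i}d_k$ and $\widehat\lambda_i=\sum_{j\ge i}\widehat d_j$,
$$
C=\sum_kd_k\Pi_k,\qquad T=\sum_j\widehat d_j\widehat\Pi_j,\qquad\sum_i\widehat\lambda_i\lambda_i=\sum_{j,k}\widehat d_jd_k\min(j,k).
$$
These series converge absolutely, because $\sum_kkd_k=\sum_k\lambda_k<\infty$ and similarly for $T$. Also $\|C\|_{\rm HS}^2=\sum_k\lambda_k^2$ and $\|T\|_{\rm HS}^2=\sum_k\widehat\lambda_k^2$. Expanding the squares gives
$$
\|T-C\|_{\rm HS}^2-\sum_k(\widehat\lambda_k-\lambda_k)^2=2\sum_{j,k}\widehat d_jd_k\big\{\min(j,k)-\langle\widehat\Pi_j,\Pi_k\rangle_{\rm HS}\big\}.
$$
Whenever $\widehat d_jd_k>0$, Bessel's inequality gives
$$
\langle\widehat\Pi_j,\Pi_k\rangle_{\rm HS}=\sum_{a\le j,\,b\le k}\langle\widehat\phi_a,\phi_b\rangle^2\le\min(j,k).
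$$
So every term of the sum over $(j,k)$ is nonnegative. Keep only those with $j=k$, and use the identity $2\{k-\langle\widehat\Pi_k,\Pi_k\rangle_{\rm HS}\}=\|\widehat\Pi_k-\Pi_k\|_{\rm HS}^2$ for projections of rank $k$. ∎

**Proof of Theorem 1.** By Lemmas A.2 and A.1(b), there are constants $0<\delta_n\to0$ such that, almost surely, $\|T_n-C\|_{\rm HS}\le\delta_n$ for large $n$. Fix a sample path with this property. Then (A.1) gives (iv), together with $|\widehat\lambda_{nk}-\lambda_k|\le\delta_n$ for all $k$.

By (A2), $\gamma_K=\min_{k\le K}d_k$ is positive. Take any nonrandom $K_n\to\infty$ with $\rho_n=\delta_n/\gamma_{K_n}\to0$. One choice is the largest $K\le n$ with $\gamma_K\ge\delta_n^{1/2}$, or $1$ if there is none. For large $n$ and all $k\le K_n$,
$$
\widehat\lambda_{nk}-\widehat\lambda_{n,k+1}\ge d_k-2\delta_n\ge\gamma_{K_n}/2.
$$
The first $K_n$ eigenvalues of $T_n$ are therefore positive and simple, and (iii) follows from Remark 1. Inserting the same bound into (A.1) gives
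$$
\max_{k\le K_n}\|\widehat\Pi_{nk}-\Pi_k\|_{\rm HS}\le\sqrt2\,\rho_n,
$$
which proves (ii).

Finally, let $k\le K_n$, and choose $S_{nk}$ so that $r=\langle S_{nk}\widehat\phi_{nk},\phi_k\rangle\in[0,1]$. Then
$$
\|S_{nk}\widehat\phi_{nk}-\phi_k\|^2=2-2r\le2-2r^2=\|\widehat\phi_{nk}\otimes\widehat\phi_{nk}-\phi_k\otimes\phi_k\|_{\rm HS}^2\le8\rho_n^2,
$$
because the last operator equals $(\widehat\Pi_{nk}-\Pi_k)-(\widehat\Pi_{n,k-1}-\Pi_{k-1})$. This proves (i). ∎

## B. Proof of consistency of the estimators

For $\theta\in\Theta$, put $\|\theta\|_P^2=P\{\theta(\mathbf W)^2\}$ and $\|\theta\|_n^2=\mathbb P_n\{\theta(\mathbf W)^2\}$. Define two compact self-adjoint operators on $\Theta$ by
$$
D=\operatorname{diag}(I_q,I_q,C^{(1)},C^{(2)}),\qquad D_n=\operatorname{diag}(I_q,I_q,T_n^{(1)},T_n^{(2)}).
$$
The space $\widehat\Theta_n$ is built from eigenvectors of $D_n$. The next lemma connects $D$ to the design. Its part (b) uses the compactness argument familiar from the lemma of Ehrling (1954).

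**Lemma B.1.** *Under the assumptions of Theorem 2:*

*(a) $D$ has dense range, $\lambda_k^{(\ell)}>0$ for all $k$ and $\ell$, and $\mathcal H_1=\mathcal H_0$.*

*(b) For each $t\in(0,1]$,*
$$
\kappa(t):=\inf\big\{\|\theta\|_P^2:\ \|\theta\|\le1,\ \langle D\theta,\theta\rangle\ge t\big\}>0.
$$

*Proof.* (a) If $C^{(\ell)}\beta=0$, then $\langle\beta,Z^{(\ell)}\rangle$ is almost surely constant. Cancelling this constant with the intercept and applying (A8) gives $\beta=0$. Thus both $C^{(\ell)}$ are injective. It follows that $D$ is injective and, being self-adjoint, has dense range. The space $\mathcal H_0$ is infinite-dimensional by (A2), so each $C^{(\ell)}$ has infinitely many positive eigenvalues. Finally, $C^{(1)}$ vanishes on $\mathcal H_1^\perp$, so $\mathcal H_1=\mathcal H_0$.

(b) Otherwise there are $\theta_j$ in the indicated set with $\|\theta_j\|_P\to0$. Pass to a subsequence converging weakly to some $\theta$. Since $D$ is compact, $\langle D\theta,\theta\rangle=\lim_j\langle D\theta_j,\theta_j\rangle\ge t$, so $\theta\ne0$. But $\theta_j(\mathbf W)\to\theta(\mathbf W)$ pointwise, so Fatou's lemma gives $\|\theta\|_P=0$. This contradicts (A8). ∎

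**Proof of Theorem 2.** Since $\mathcal H_1=\mathcal H_0$, Lemma A.2 applies to $AZ$ as well as to $Z$. Lemma A.1(a) applies to $\mathbf W\otimes\mathbf W$, because $\mathrm E\|\mathbf W\|^2<\infty$. It also applies to $\varepsilon\mathbf W$, which is integrable by the Cauchy–Schwarz inequality and has mean zero. Lemma A.1(b) thus provides constants $0<\delta_n\to0$ such that, almost surely, for large $n$,
$$
\max\Big\{\max_{\ell}\|T_n^{(\ell)}-C^{(\ell)}\|_{\rm HS},\ \|(\mathbb P_n-P)(\mathbf W\otimes\mathbf W)\|_{\rm HS},\ \|\mathbb P_n(\varepsilon\mathbf W)\|\Big\}\le\delta_n. \tag{B.1}
$$
Fix such a sample path and take $n$ large. The rest of the argument is deterministic. By (B.1) and the first sum in (A.1), for all $k$, $\ell$ and $\theta$,
$$
\|D_n-D\|_{\rm op}\le\delta_n,\qquad|\widehat\lambda_{nk}^{(\ell)}-\lambda_k^{(\ell)}|\le\delta_n,\qquad\big|\|\theta\|_n^2-\|\theta\|_P^2\big|\le\delta_n\|\theta\|^2. \tag{B.2}
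$$

Put $t_K=\frac12\min\{1,\lambda_K^{(1)},\lambda_K^{(2)}\}$. Let $\bar K_n$ be the largest $K\le n$ satisfying
$$
2\delta_n\le\min\{t_K,\kappa(t_K)\}, \tag{B.3}
$$
or $1$ if there is none. This sequence is nonrandom. By Lemma B.1, each fixed $K$ eventually satisfies (B.3), so $\bar K_n\to\infty$. Now let $K_{1n},K_{2n}\le\bar K_n$ be any sequences tending to infinity.

*Step 1 (Stability).* Write $t=t_{\bar K_n}$. By (2.2) and (B.2), $\widehat\Theta_n$ is spanned by orthonormal eigenvectors of $D_n$ with eigenvalues at least $2t-\delta_n>0$. A unit vector $h\in\widehat\Theta_n$ therefore satisfies
$$
\langle Dh,h\rangle\ge2t-2\delta_n\ge t,
$$
and hence $\|h\|_P^2\ge\kappa(t)\ge2\delta_n$. By homogeneity and the last bound in (B.2),
$$
\delta_n\|h\|^2\le\tfrac12\|h\|_P^2\le\|h\|_n^2\qquad\text{for all }h\in\widehat\Theta_n. \tag{B.4}
$$
In particular, $\|\cdot\|_n$ is a norm on $\widehat\Theta_n$, so $\widehat\theta_n$ is unique.

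*Step 2 (Approximation).* Let $R_n$ be the orthogonal projection onto $\widehat\Theta_n^\perp$, and put $b_n=R_n\theta_0$. The operator $R_nD_n$ consists of the terms with $k>K_{\ell n}$ in the two expansions (2.2). Hence (B.2) gives
$$
\|R_nD\|_{\rm op}\le\|R_nD_n\|_{\rm op}+\delta_n\le\max_\ell\lambda^{(\ell)}_{K_{\ell n}+1}+2\delta_n\longrightarrow0.
$$
For every $u\in\Theta$ we have $\|b_n\|\le\|\theta_0-Du\|+\|R_nD\|_{\rm op}\|u\|$. Since $D$ has dense range, $\|b_n\|\to0$. Both $\|b_n\|_P^2$ and $\|b_n\|_n^2$ are at most $(\mathrm E\|\mathbf W\|^2+\delta_n)\|b_n\|^2$, so they also tend to zero.

*Step 3 (Prediction error).* The vector $h_n=\widehat\theta_n-(\theta_0-b_n)$ lies in $\widehat\Theta_n$. By the normal equations, the residual
$$
Y-\widehat\theta_n(\mathbf W)=\varepsilon+b_n(\mathbf W)-h_n(\mathbf W)
$$
is orthogonal to $h_n(\mathbf W)$ under $\mathbb P_n$. Using (B.1) and then (B.4),
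$$
\begin{aligned}
\|h_n\|_n^2&=\mathbb P_n\{b_n(\mathbf W)h_n(\mathbf W)\}+\langle\mathbb P_n(\varepsilon\mathbf W),h_n\rangle\\
&\le\|b_n\|_n\|h_n\|_n+\delta_n\|h_n\|\\
&\le(\|b_n\|_n+\delta_n^{1/2})\|h_n\|_n.
\end{aligned}
$$
Thus $\|h_n\|_n\le\|b_n\|_n+\delta_n^{1/2}$. By (B.4) and Step 2,
$$
\|\widehat\theta_n-\theta_0\|_P\le\|h_n\|_P+\|b_n\|_P\le\sqrt2\,(\|b_n\|_n+\delta_n^{1/2})+\|b_n\|_P\longrightarrow0.
$$
This proves (i).

*Step 4 (Value).* We follow the argument of Qian and Murphy (2011). For $a=0,1$, let $\mathbf W^a=(\mathbf X,a\mathbf X,Z,aZ)$ and $e_a=(\widehat\theta_n-\theta_0)(\mathbf W^a)$. By (A5)–(A7) and (3.1), $\mathrm E\{Y^*(a)\mid\mathbf X,Z\}=\theta_0(\mathbf W^a)$. Hence $V(\pi)=P\{\theta_0(\mathbf W^{\pi})\}$ for every regime $\pi$.

Since $\widehat\pi$ maximizes $a\mapsto\widehat\theta_n(\mathbf W^a)$,
$$
\theta_0(\mathbf W^{\pi^{\rm opt}})-\theta_0(\mathbf W^{\widehat\pi})\le e_{\widehat\pi}-e_{\pi^{\rm opt}}\le|e_0|+|e_1|.
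$$
By (A6), $c\,P(e_0^2+e_1^2)\le Pe_A^2=\|\widehat\theta_n-\theta_0\|_P^2$. Taking expectations and applying the Cauchy–Schwarz inequality gives
$$
0\le V(\pi^{\rm opt})-V(\widehat\pi)\le(2/c)^{1/2}\|\widehat\theta_n-\theta_0\|_P\longrightarrow0.
$$
This proves (ii). ∎
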